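\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Ab}{\boldsymbol{A}}
\newcommand{\Mb}{\boldsymbol{M}}
\newcommand{\ab}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\cb}{\boldsymbol{c}}
\newcommand{\pb}{\boldsymbol{p}}
\newcommand{\ub}{\boldsymbol{u}}
\newcommand{\vb}{\boldsymbol{v}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\boldsymbol{y}}
\newcommand{\zb}{\boldsymbol{z}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bxi}{\boldsymbol{\xi}}

\title{Payoff-Based Learning of Nash Equilibria\\ in Convex Games without Monotonicity}
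\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study games in which each agent chooses from a compact convex set, has a cost that is convex in its own action, and observes only a noisy value of this cost. We construct one payoff-based algorithm whose actions approach the set of Nash equilibria almost surely in every such game with continuous costs. For H\"older continuous costs, the actions converge to a single equilibrium if the game is pseudo-monotone with a Lipschitz game mapping, potential, or subanalytic. They also converge, without any such structure, if every edge of the graph recording whose action affects whose cost lies on a cycle. This graph condition is sharp: on any other graph, no payoff-based algorithm converges to an equilibrium in all smooth convex games, even with exact observations. The points actually played converge in probability. Their almost sure convergence is attainable for analytic costs and unattainable for $C^\infty$ costs.
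\end{abstract}

\noindent\textbf{Keywords:} learning in games, convex games, payoff-based algorithm, influence graph

\section{Introduction}

Users of an electricity market or of a congested network affect one another's costs, often through mechanisms that none of them can model. Such a user can try a decision and record what it costs. An algorithm that needs nothing more is called \emph{payoff-based}. This paper asks in which convex games a payoff-based algorithm can lead the agents to a Nash equilibrium.

Our starting point is the main theorem of \citet{TK16}. It concerns convex games with compact action sets, continuously differentiable costs of polynomial growth, and a game mapping that is Lipschitz and pseudo-monotone. Its conclusion is that the agents' actions converge almost surely to one Nash equilibrium, while their states, meaning the randomized points at which costs are observed, converge to it in probability. The algorithm is a projected stochastic gradient method. As \citet{TK19} later pointed out, this method can fail already for the monotone game $J_1=-J_2=a^1a^2$, so the conclusion requires a different algorithm.

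Subsequent work has kept some form of monotonicity. Strictly monotone games are treated in \citep{BLM18}, monotone games in \citep{TK19,TK20}, and pseudo-monotone plus games in \citep{HH23a}. The widest class in this line that we know of is due to \citet{HH23b}. They prove almost sure convergence of the states, given exact cost values and a Lipschitz game mapping, in merely coherent games. These include the pseudo-monotone ones. Rates have been studied for monotone and zero-sum games \citep{DWY24,Fiegel26,Maiti26}. Some other structured games with scalar actions are covered by \citet{BBF20}.

For finite action sets, search procedures do without monotonicity. Regret testing leads to approximate equilibria in two-player games \citep{FY06}, and a variant converges in generic games \citep{GL07}. Trial-and-error learning finds pure equilibria in interdependent games \citep{Young09}. \citet{Bab12} gives possibility and impossibility results for pure equilibria. A general convex game poses an additional problem. Its equilibria may form a continuum, and the agents must settle on one point of it while their information is always incomplete.

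We make two contributions. First, we give a single algorithm that approaches the set of equilibria in \emph{every} convex game with continuous costs, from noisy observations at feasible points. It achieves the full conclusion of \citet{TK16} on their class of games. For H\"older continuous costs it also does so in all potential games, in all subanalytic games, and in all games in which influence is reciprocated, directly or through other agents. No genericity or isolation of equilibria is assumed. Second, we prove a converse that applies to algorithms with arbitrary memory and randomization. Together, the results identify exactly the interaction graphs on which pseudo-monotonicity can be deleted from the hypotheses. They also show that convergence of the states in probability cannot then be strengthened to almost sure convergence, although it can for analytic costs.

Several ingredients are borrowed. Search with rare experiments appears in \citep{FY06,GL07}, and signalling through payoffs in \citep{Bab12,BP19}. The converse uses Baire category, in the spirit of the theory of consistent estimation \citep{LS60}, and hides a minimizer as in the oracle lower bounds of \citet{NY83}. Our results concern what can be learned. The algorithm is slow, its memory grows, and we claim no rate.

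Section~\ref{sec:problem} describes the games and the equilibrium to be learned. Section~\ref{sec:solution} contains the algorithm, the main result, its converse, and their proofs. Section~\ref{sec:case} applies the results to an electricity market, and Section~\ref{sec:conclusion} concludes.

\medskip
\noindent\textbf{Notations and basic definitions:} We write $[N]=\{1,\ldots,N\}$. For a joint action $\ab=[\ab^i]_{i=1}^N$ and $S\subseteq[N]$, the vector $\ab^S$ collects the components in $S$, and $\ab^{-i}$ those other than $i$. The Euclidean inner product and norm are $(\cdot,\cdot)$ and $\|\cdot\|$. Smooth means $C^\infty$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to the limit $k\to\infty$, with constants that may depend on the game and on the sample path.

\begin{definition}
A mapping $\Mb$ is \emph{pseudo-monotone} on $X$ if, for all $\ab,\bb\in X$, the inequality $(\Mb(\bb),\ab-\bb)\ge0$ implies $(\Mb(\ab),\ab-\bb)\ge0$.
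\end{definition}

\begin{definition}
A directed graph is \emph{reciprocal} if each of its edges lies on a directed cycle.
\end{definition}

Strongly connected graphs and symmetric graphs are reciprocal.

\section{Problem Formulation}\label{sec:problem}

\subsection{Learning Nash Equilibria from Payoffs}

A game $\Gamma(N,\{A_i\},\{J_i\})$ has action sets $A_i\subset\R^{d_i}$ and costs $J_i:\Ab\to\R$, where $\Ab=A_1\times\cdots\times A_N$. Let $D$ be the diameter of $\Ab$.

\begin{assumption}\label{as:convex}
Each $A_i$ is nonempty, convex and compact. Each $J_i$ is continuous on $\Ab$ and convex in $\ab^i$.
\end{assumption}

\begin{definition}
The \emph{gap} of player $i$ is $G_i(\ab)=J_i(\ab)-\min_{\bb^i\in A_i}J_i(\bb^i,\ab^{-i})$. A \emph{Nash equilibrium} is a point of $\Ab$ at which all gaps vanish. The set of these points is denoted by $\Ab^*$.
\end{definition}

At iteration $t$, player $i$ holds an \emph{action} $\bmu^i(t)\in A_i$, plays a \emph{state} $\xb^i(t)$, and observes
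\[
\hat J_i(t)=J_i(\xb(t))+\nu_i(t).
\]
An algorithm is \emph{payoff-based} if $\bmu^i(t)$ and $\xb^i(t)$ are measurable functions of $t$, of the earlier observations of player $i$, and of a random seed. In our algorithm the seeds are private and independent, and a player knows only the clock and its own action set.

\begin{assumption}\label{as:noise}
Conditionally on the whole history up to and including the choice of $\xb(t)$, the noise $\nu_i(t)$ has mean zero and variance at most some constant $\sigma^2$.
\end{assumption}

Exact observations are the case $\sigma=0$. The following definition records the conclusion sought by \citet{TK16}.

\begin{definition}
An algorithm \emph{learns a Nash equilibrium} of $\Gamma$ if there is a random point $\ab^*\in\Ab^*$ such that $\bmu(t)\to\ab^*$ almost surely and $\xb(t)\to\ab^*$ in probability.
\end{definition}

\begin{definition}
The \emph{influence graph} of $\Gamma$ has vertex set $[N]$. It has an edge $j\to i$, $j\ne i$, if $J_i(\ab)\neq J_i(\bb)$ for some $\ab,\bb\in\Ab$ that differ only in the component of player $j$.
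\end{definition}

The next assumption is needed only for convergence to a single point. The players need not know which alternative holds.

\begin{assumption}\label{as:structure}
The costs are H\"older continuous on $\Ab$, and at least one of the following holds.
\begin{itemize}
\item[(a)] The influence graph is reciprocal.
\item[(b)] The game has a weighted potential: there are $w_i>0$ and $P:\Ab\to\R$ such that each $J_i-w_iP$ is independent of $\ab^i$.
\item[(c)] The costs are continuously differentiable near $\Ab$, the game mapping $\Mb=[\Mb^i]_{i=1}^N$, $\Mb^i=\nabla_{\ab^i}J_i$, is Lipschitz on $\Ab$ with a constant $L$, and
\begin{equation}\label{eq:coherent}
(\Mb(\ab),\ab-\ab^*)\ge0\qquad\text{for all }\ab\in\Ab,\ \ab^*\in\Ab^*.
\end{equation}
\item[(d)] The sets $A_i$ and the functions $J_i$ are subanalytic.
\end{itemize}
\end{assumption}

Condition \eqref{eq:coherent} is mere coherence. It follows from pseudo-monotonicity, because an equilibrium satisfies $(\Mb(\ab^*),\ab-\ab^*)\ge0$. Thus (c) contains all games of \citet{TK16}. Condition (d) holds if the $A_i$ are semialgebraic, for instance polytopes, and each cost is either semialgebraic or real analytic near $\Ab$.

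\subsection{Convex Games and Equilibrium Selection}

Here we single out the equilibrium that the algorithm will learn. We use three classical results. They can be found in \citep[Theorem~1]{Rosen65}, \citep[Section~6.4]{EG92}, and \citep[Theorem~6.4]{BM88}, respectively.

\begin{thm}\label{th:exist}
A game satisfying Assumption~\ref{as:convex} has a Nash equilibrium.
\end{thm}

\begin{thm}[Alexandrov]\label{th:alex}
A finite concave function on $\R^n$ has a second-order Taylor expansion at almost every point.
\end{thm}

\begin{thm}[{\L}ojasiewicz]\label{th:loj}
Let $G\ge0$ be a continuous subanalytic function on a compact subanalytic set, with nonempty zero set $Z$. Then $\dist(\zb,Z)\le KG(\zb)^\alpha$ on that set for some $K,\alpha>0$.
\end{thm}

Call $j$ an \emph{ancestor} of $i$ if $j=i$ or the influence graph has a directed path from $j$ to $i$. Both $J_i$ and $G_i$ depend only on the actions of the ancestors of $i$. A \emph{block} is a maximal set $C$ of players with the same set of ancestors $U$, that is, a strongly connected component. Its \emph{rank} is $h=|U|$, and its \emph{upstream set} is $V=U\setminus C$. The set $V$ is a union of blocks of rank less than $h$, and it contains all ancestors of its members.

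We write $\ub$ for a joint action of $V$ and $\zb$ for a joint action of $C$, and put
\[
G_C(\ub,\zb)=\sum_{i\in C}G_i(\ub,\zb),\qquad Z_C(\ub)=\{\zb: G_C(\ub,\zb)=0\}.
\]
If $V$ is empty, the argument $\ub$ is absent. The set $Z_C(\ub)$ is compact. It is nonempty by Theorem~\ref{th:exist}, applied to the players in $C$ with $\ub$ fixed.

Given $\cb=[\cb^i]_{i=1}^N$ with $\cb^i\in\R^{d_i}$, we define $\ab^*=\ab^*(\cb)$ block by block, in order of increasing rank, by
\begin{equation}\label{eq:select}
\ab^{*C}=\arg\min\{(\cb^C,\zb):\zb\in Z_C(\ab^{*V})\}.
\end{equation}

\begin{lem}\label{lem:select}
Let Assumption~\ref{as:convex} hold. For almost every $\cb$, all minimizers in \eqref{eq:select} are unique, $\ab^*(\cb)$ is a Nash equilibrium, and there is $\kappa>0$ such that for each block $C$
\begin{equation}\label{eq:growth}
(\cb^C,\zb-\ab^{*C})\ge\kappa\|\zb-\ab^{*C}\|^2\qquad\text{for all }\zb\in Z_C(\ab^{*V}).
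\end{equation}
\end{lem}

\begin{proof}
For a nonempty compact set $Z$, the function $m(\vb)=\min_{\zb\in Z}(\vb,\zb)$ is concave. Let $\vb$ be a point at which it has a second-order expansion, and let $\zb^*$ attain $m(\vb)$. Then $\zb^*$ is a supergradient, so $\zb^*=\nabla m(\vb)$. Hence there is $K>0$ such that, for all small $\vb'$ and all $\zb\in Z$,
\[
(\vb+\vb',\zb)\ge m(\vb+\vb')\ge(\vb,\zb^*)+(\vb',\zb^*)-K\|\vb'\|^2.
\]
Take $\vb'=-s(\zb-\zb^*)$, with $0<s\le1/(2K)$ small and independent of $\zb$. This gives $(\vb,\zb-\zb^*)\ge\frac s2\|\zb-\zb^*\|^2$ on $Z$. By Theorem~\ref{th:alex}, such a growth inequality holds for almost every $\vb$. It implies that the minimizer is unique.

The triples $(Z,\vb,\zb^*)$ with $\zb^*\in Z$ that satisfy the growth inequality with a given constant form a closed set, where $Z$ carries the Hausdorff metric. The pairs $(Z,\vb)$ admitting a growth inequality therefore form a Borel set, on which $\zb^*$ is a Borel function. The map $\ub\mapsto Z_C(\ub)$ has a closed graph, so it is Borel too. Since $\ab^{*V}$ depends only on $\cb^V$, Fubini's theorem and induction on the rank give \eqref{eq:growth} for almost every $\cb$. All gaps vanish at $\ab^*(\cb)$ by construction.
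\end{proof}

\section{Solution Approach}\label{sec:solution}

\subsection{Payoff-Based Algorithm}

The players need to evaluate their costs at distant points while their states stay close to their actions. They do so by extrapolation. Let $\Omega_k=\{\zeta\in\mathbb C:\dist(\zeta,[0,1])<1/k\}$.

\begin{lem}\label{lem:extra}
For each $k$ there are finitely many nodes $q_{k,l}\in[0,1/k]$ and real weights $\lambda_{k,l}$ such that
\[
\Big|F(1)-\sum_l\lambda_{k,l}F(q_{k,l})\Big|\le k^{-2}\sup_{\Omega_k}|F|
\]
for every bounded holomorphic function $F$ on $\Omega_k$ that is real on $[0,1]$.
\end{lem}

\begin{proof}
Point evaluations are continuous on the Hilbert space of square-integrable holomorphic functions on $\Omega_k$. A function in this space that vanishes on $[0,1/k]$ is zero. Thus the evaluations at points of $[0,1/k]$ span a dense subspace of the dual space. Approximate the evaluation at $1$ within $k^{-2}\,\mathrm{area}(\Omega_k)^{-1/2}$ in the dual norm, and take real parts of the coefficients.
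\end{proof}

These nodes and weights do not depend on the game, and we fix them once.

Before play starts, player $i$ picks any action in $A_i$ and draws a standard Gaussian vector $\cb^i\in\R^{d_i}$. Time is divided into stages $k=3,4,\ldots$, and the action $\bmu^i$ is constant within a stage. At the start of stage $k$, the player draws a \emph{label} uniformly from $[k^2]$. It also fixes a list $\pb^i(1),\ldots,\pb^i(k)\in A_i$ that comes within $O(k^{-1/d_i})$ of every point of $A_i$. A \emph{grid profile} of a set of players is a choice of one list entry for each of them.

\medskip
\noindent\textbf{Probes.} A stage is a sequence of probes. In a probe, each player chooses a target $\bb^i\in A_i$. For each node $q=q_{k,l}$ in turn, it spends $n_k$ iterations playing
\begin{equation}\label{eq:state}
\xb^i(t)=\bmu^i+\beta^i(t)(\bb^i-\bmu^i).
\end{equation}
Under \emph{random sampling}, the $\beta^i(t)$ are independent Bernoulli variables with mean $q$. Under \emph{local sampling}, $\beta^i(t)=q$. In both cases $\xb^i(t)\in A_i$. The \emph{result} of the probe for player $i$ is $\sum_l\lambda_{k,l}Y_{i,l}$, where $Y_{i,l}$ is the average of its observations at node $l$. The number $m_k$ of probes in stage $k$ will depend only on $k$, and we set
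\[
n_k=\Big\lceil k^4m_k\sum\nolimits_l\lambda_{k,l}^2\Big\rceil .
\]

A \emph{sweep} consists of one probe for each word $w\in[k]^{k^2}$, in lexicographic order. In the probe for $w$, a player $i$ with label $\ell$ uses the target $\pb^i(w_\ell)$. A player that is \emph{frozen} uses $\pb^i(1)$ instead. Stage $k$ has three steps.

\medskip
\noindent\textbf{Step 1 (estimation).} One sweep is made with nobody frozen. Player $i$ stores its results as a table $T_i(w)$.

\medskip
\noindent\textbf{Step 2 (signalling).} A \emph{transmission} of one bit by label $\ell$ consists of $k$ sweeps. Initially, a player is frozen if and only if it holds label $\ell$ and its bit is $1$. After each sweep, a player $i$ becomes frozen for the rest of the transmission if one of its results differs from the corresponding entry of $T_i$ by more than $2/k$. At the end, frozen players read $1$ and the others read $0$.

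First, each label in turn transmits the bit $1$, and each player records the set of labels for which it reads $1$. Then each label in turn transmits three items: this set, the table $T_i$, and the \emph{scores} $(\cb^i,\pb^i(m))$, $m\in[k]$. Every number is rounded to the nearest multiple of $1/k$ in $[-k,k]$, and the code has a length that depends only on $k$. Time slots are kept for unused labels as well.

\medskip
\noindent\textbf{Step 3 (selection).} Lemma~\ref{lem:signal} below shows that, in late stages, each player now holds the messages of exactly its ancestors, and that these messages reveal the ancestors' blocks and ranks. For a grid profile of the ancestors of $j$, let $\bar J_j$ be the corresponding rounded entry of $T_j$, with all other letters of the word set to $1$. Define $\bar G_C\ge0$ like $G_C$, using $\bar J_j$ in place of $J_j$ and minimizing over the lists. Put
\begin{equation}\label{eq:tau}
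\tau_h(k)=\exp\big(-(\ln k)^{1/(h+1)}\big),\qquad h=0,1,2,\ldots
\end{equation}
The player goes through the blocks of its ancestors in order of increasing rank. Consider a block $C$ of rank $h$, and let $\ub$ be the grid profile already selected for its upstream set. The \emph{candidates} are the grid profiles $\zb$ of $C$ with
\begin{equation}\label{eq:cand}
\bar G_C(\ub,\zb)\le\min_{\zb'}\bar G_C(\ub,\zb')+\tau_h(k).
\end{equation}
The candidate with the least sum of rounded scores is selected, with ties broken lexicographically in the order of the labels. The player's own selected entry is its action in the next stage. If the received data do not allow this computation, it keeps its action.

\medskip
We can now state the main result.

\begin{thm}\label{th:main}
Let Assumptions~\ref{as:convex} and~\ref{as:noise} hold, and let the players follow the algorithm above from arbitrary initial actions.
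\begin{enumerate}
\item Under random sampling, $\dist(\bmu(t),\Ab^*)\to0$ almost surely, and $\Pr\{\xb(t)\ne\bmu(t)\}\to0$.
\item If Assumption~\ref{as:structure} also holds, then $\bmu(t)\to\ab^*(\cb)$ almost surely. Hence the algorithm learns a Nash equilibrium.
\item If the costs are real analytic near $\Ab$, the statements on $\bmu(t)$ in parts 1 and 2 also hold under local sampling, and then $\|\xb(t)-\bmu(t)\|\to0$ surely. In particular, the states converge almost surely to a Nash equilibrium in every convex game with analytic costs and semialgebraic action sets.
\end{enumerate}
\end{thm}

For the converse, call a game \emph{regular} if it satisfies Assumption~\ref{as:convex} and if, on the whole space, its costs are smooth, convex in the own action and of polynomial growth, and $\Mb$ is Lipschitz. A regular game meets every hypothesis of \citet{TK16} except possibly pseudo-monotonicity.

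\begin{thm}\label{th:converse}
Let $H$ be a directed graph on $[N]$ without loops. Consider any payoff-based algorithm with exact observations. It may depend on $H$, use a seed shared by all players, and play infeasible states.
\begin{enumerate}
\item If $H$ is not reciprocal, there is a regular game with influence graph $H$ in which $\bmu(t)$ does not converge in probability to any random point of $\Ab^*$.
\item If $H$ has an edge, there is a regular game with influence graph $H$ in which, with positive probability, $\xb(t)$ does not converge to a point of $\Ab^*$.
\end{enumerate}
\end{thm}

Continuously differentiable costs are Lipschitz on $\Ab$. The two theorems therefore give the following characterization.

\begin{cor}\label{cor:iff}
Some payoff-based algorithm learns a Nash equilibrium in every regular game with influence graph $H$ if and only if $H$ is reciprocal. The same is true for the larger class of convex games with H\"older continuous costs.
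\end{cor}

\begin{rem}
The players have no communication channel, but they do use their payoffs to pass information. Stage $k$ lasts more than $k^{k^2}$ iterations. In merely coherent games with exact observations, the method of \citet{HH23b} is far cheaper, and its states converge almost surely. Part 2 of Theorem~\ref{th:converse} shows that the latter property cannot be kept in the generality of Theorem~\ref{th:main}.
\end{rem}

\subsection{Proof of Main Result (Theorem~\ref{th:main})}

We first show that all but finitely many stages are free of errors. We then derive two inequalities for the selected profile, and finally prove convergence block by block. The difficulty in the last step is that $Z_C(\ub)$ can jump under an arbitrarily small change of $\ub$, while the upstream players keep moving and cannot hear $C$. The tolerances \eqref{eq:tau} deal with this. For $k\ge3$ they are nondecreasing in $h$, each of them tends to zero, and
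\begin{equation}\label{eq:hier}
\tau_0(k)=1/k,\qquad \tau_{h-1}(k)^\alpha=o(\tau_h(k))\quad\text{for all }h\ge1,\ \alpha>0.
\end{equation}
Throughout, either random sampling is used, or the costs are analytic and local sampling is used.

\begin{lem}\label{lem:probe}
Almost surely, in all sufficiently late stages $k$, the labels are distinct and every probe gives each player $i$ a result within $1/k$ of $J_i(\bb)$, where $\bb$ is the joint target.
\end{lem}

\begin{proof}
Let $B$ bound all $|J_i|$ on $\Ab$, and condition on the history before a probe. Under random sampling, the expected observation of player $i$ at node $q$ is
\[
F(q)=\sum_{S\subseteq[N]}q^{|S|}(1-q)^{N-|S|}J_i(\bb^S,\bmu^{[N]\setminus S}).
\]
This polynomial satisfies $|F(\zeta)|\le B(|\zeta|+|1-\zeta|)^N\le3^NB$ on $\Omega_k$. Under local sampling, the expected observation is $F(q)=J_i(\bmu+q(\bb-\bmu))$. An analytic cost has a bounded holomorphic extension to a complex neighbourhood of $\Ab$, and $\bmu+\zeta(\bb-\bmu)$ lies within $D/k$ of $\Ab$ for $\zeta\in\Omega_k$.

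In both cases $F(1)=J_i(\bb)$, and for large $k$ the function $F$ is holomorphic on $\Omega_k$ with a bound independent of $k,\bmu,\bb$. By Lemma~\ref{lem:extra}, the bias of the result is at most $1/(2k)$ for large $k$.

The centred observations are martingale differences with variance at most $B^2+\sigma^2$. So the result has variance at most $(B^2+\sigma^2)/(k^4m_k)$. By Chebyshev's inequality, the probability that some result of stage $k$ is more than $1/(2k)$ from its conditional mean is at most $4N(B^2+\sigma^2)/k^2$. Two labels coincide with probability at most $N^2/k^2$. The Borel--Cantelli lemma completes the proof.
\end{proof}

\begin{lem}\label{lem:signal}
Almost surely, in all sufficiently late stages, player $i$ reads $1$ in a transmission by label $\ell$ if and only if $\ell$ belongs to an ancestor of $i$ whose bit is $1$.
\end{lem}

\begin{proof}
Take a stage $k\ge N$ as in Lemma~\ref{lem:probe}, and a sweep in which $i$ is not frozen. If no frozen player has an edge to $i$, then the true values of $J_i$ at the targets are those of Step~1. The results differ from $T_i$ by at most $2/k$, and $i$ stays unfrozen.

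Suppose instead that $j$ is frozen and $j\to i$. By continuity, for large $k$ there are two grid profiles that differ only in the entry of $j$ and whose costs $J_i$ differ by more than $8/k$. Let $w,w'$ be words representing them. Then $|T_i(w)-T_i(w')|>6/k$. In the present sweep these words produce the same joint target, so their results differ by at most $2/k$. One of the two results is therefore more than $2/k$ from its entry of $T_i$, and $i$ becomes frozen.

Thus the frozen set advances along exactly one edge per sweep. If it starts empty, it stays empty. Otherwise, after $k\ge N$ sweeps it consists of the players reachable from the sender.
\end{proof}

Fix a sample path on which the conclusions of Lemmas~\ref{lem:select}, \ref{lem:probe} and~\ref{lem:signal} hold, and let $k$ be large. The selection for a block uses only the messages of its ancestors. All players who compute it therefore obtain the same answer. Let $\yb_k$ be the joint action selected in stage $k$.

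Let $\omega$ be a common modulus of continuity of the costs, and let $r_k$ be the largest distance from a point of $\Ab$ to the set of grid profiles. Put $e_k=1/k+r_k+\omega(r_k)$, so that $e_k\to0$. Each $G_C$ has modulus of continuity $2N\omega$. Since $|\bar J_j-J_j|\le2/k$, we have
\begin{equation}\label{eq:gaperr}
|\bar G_C-G_C|\le N\big(4/k+\omega(r_k)\big)=O(e_k)
\end{equation}
on grid profiles.

Fix a block $C$ of rank $h$ with upstream set $V$, and write $\ub_k=\yb_k^V$ and $\zb_k=\yb_k^C$. Rounding a point of $Z_C(\ub_k)$ to the grid shows that the minimum in \eqref{eq:cand} is $O(e_k)$. Hence
\begin{equation}\label{eq:P1}
G_C(\ub_k,\zb_k)\le\tau_h(k)+O(e_k).
\end{equation}
All gaps at $\yb_k$ thus tend to zero. By compactness and continuity, $\dist(\yb_k,\Ab^*)\to0$. During stage $k$, formula \eqref{eq:state} gives $\Pr\{\xb(t)\ne\bmu(t)\}\le N/k$ under random sampling, and $\|\xb(t)-\bmu(t)\|\le D/k$ under local sampling. This proves part 1 and the corresponding claims of part 3.

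Now let Assumption~\ref{as:structure} hold. H\"older continuity gives $e_k=O(k^{-\alpha})$ for some $\alpha>0$, so $e_k=o(\tau_1(k))$ by \eqref{eq:hier}. Write $\ab^*=\ab^*(\cb)$, $\ub^*=\ab^{*V}$ and $\zb^*=\ab^{*C}$. We prove $\zb_k\to\zb^*$ by induction on the rank, so we may assume $\ub_k\to\ub^*$. It is enough to show that
\begin{equation}\label{eq:key}
G_C(\ub_k,\zb^*)=o(\tau_h(k)).
\end{equation}
Indeed, \eqref{eq:gaperr} and \eqref{eq:key} imply that a grid profile nearest to $\zb^*$ is a candidate for large $k$. Comparing scores then gives
\begin{equation}\label{eq:P2}
(\cb^C,\zb_k)\le(\cb^C,\zb^*)+O(e_k).
\end{equation}
By \eqref{eq:P1}, every limit point of $\zb_k$ lies in $Z_C(\ub^*)$. By \eqref{eq:P2} and \eqref{eq:growth}, it equals $\zb^*$.

If $V$ is empty, the left side of \eqref{eq:key} is zero. We now go through the four alternatives of Assumption~\ref{as:structure}.

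\medskip
\noindent\emph{(a) Reciprocal graphs.} Every ancestor of a player is also reachable from that player. So $V$ is empty for every block.

\medskip
\noindent\emph{(b) Potential games.} Let $i\in C$ and $j\in V$. The cost $J_j$ does not depend on $\ab^i$, so neither do the increments of $P$ in $\ab^j$. By the symmetry of mixed second differences, the increments of $P$ in $\ab^i$ do not depend on $\ab^j$. Hence $G_i$ does not depend on $\ab^j$, and $G_C(\ub_k,\zb^*)=G_C(\ub^*,\zb^*)=0$.

\medskip
\noindent\emph{(c) Merely coherent games.} We have no rate for $\ub_k\to\ub^*$, and use the upstream gaps instead. Let $V$ be nonempty and put $\tau=\tau_{h-1}(k)$. Take $\ab\in\Ab$ with $\ab^V=\ub_k$, and take $j\in V$. By \eqref{eq:P1} for the block of $j$, we have $G_j(\ab)\le2\tau$ for large $k$. For $s\in(0,1]$, the deviation to $\ab^j+s(\ab^{*j}-\ab^j)$ gives
\[
2\tau\ge s\,(\Mb^j(\ab),\ab^j-\ab^{*j})-\tfrac12LD^2s^2 .
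\]
With $s=\sqrt\tau$ and $K=N(2+LD^2/2)$, we obtain
\begin{equation}\label{eq:up}
\sum_{j\in V}(\Mb^j(\ab),\ab^j-\ab^{*j})\le K\sqrt\tau .
\end{equation}
Fix $i\in C$ and $\bb^i\in A_i$. Let $\ab(s)$ be the point $\ab^*$ with its $V$-components replaced by $\ub_k$ and its $i$th component replaced by $\ab^{*i}+s(\bb^i-\ab^{*i})$. The function $F(s)=J_i(\ab(s))$ is convex on $[0,1]$, and it has a Lipschitz constant $K'$ independent of $k$ and $\bb^i$. Applying \eqref{eq:coherent} and \eqref{eq:up} at $\ab(s)$ yields $sF'(s)\ge-K\sqrt\tau$. Therefore
\[
F(1)\ge F(s)+(1-s)F'(s)\ge F(0)-K's-K\sqrt\tau/s .
\]
Choose $s=\tau^{1/4}$ and minimize over $\bb^i$. This gives $G_i(\ub_k,\zb^*)\le(K+K')\tau^{1/4}$, and \eqref{eq:key} follows from \eqref{eq:hier}.

\medskip
\noindent\emph{(d) Subanalytic games.} We add to the induction the claim that
\begin{equation}\label{eq:rate}
\|\zb_k-\zb^*\|=O(\tau_h(k)^\alpha)\quad\text{for some }\alpha>0.
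\end{equation}
Applied to the upstream blocks, it gives $\|\ub_k-\ub^*\|=O(\tau_{h-1}(k)^\alpha)$ for some $\alpha>0$. Since $G_C$ is H\"older continuous, \eqref{eq:hier} implies
\[
\sup_{\zb}|G_C(\ub_k,\zb)-G_C(\ub^*,\zb)|=o(\tau_h(k)).
\]
This proves \eqref{eq:key}, and hence \eqref{eq:P2}. Together with \eqref{eq:P1}, it also gives $G_C(\ub^*,\zb_k)=O(\tau_h(k))$.

Bounded subanalytic sets are closed under finite unions, intersections, differences, products and projections \citep{BM88}. So $G_C(\ub^*,\cdot)$ is subanalytic. By Theorem~\ref{th:loj}, there are $\zb'_k\in Z_C(\ub^*)$ and $\alpha'\in(0,1]$ with $\|\zb'_k-\zb_k\|=O(\tau_h(k)^{\alpha'})$. From \eqref{eq:growth} and \eqref{eq:P2},
\[
\kappa\|\zb'_k-\zb^*\|^2\le(\cb^C,\zb'_k-\zb_k)+(\cb^C,\zb_k-\zb^*)=O(\tau_h(k)^{\alpha'}).
\]
Thus \eqref{eq:rate} holds with exponent $\alpha'/2$.

\medskip
In all four cases $\yb_k\to\ab^*(\cb)$. This proves part 2 and the rest of part 3. \qed

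\subsection{Proof of the Converse (Theorem~\ref{th:converse})}

In the games below, player 1 minimizes a convex function that may have a segment of minimizers. The best response of player 2 depends on the point of this segment that player 1 chooses. We arrange that suitable small changes of the game are invisible over any finite horizon. If an algorithm always converged, the expected limit of player 2 would then be a pointwise limit of continuous functions of the game. We show that this contradicts the following result; see \citep[Theorems~8.4 and~24.14]{Kechris95}.

\begin{thm}[Baire]\label{th:baire}
Let $X$ be a nonempty complete metric space. If $X$ is a countable union of closed sets, one of them has nonempty interior. A pointwise limit of continuous real functions on $X$ is continuous at a dense set of points.
\end{thm}

Number the players so that $1\to2$ is an edge of $H$. For part 1, choose an edge that lies on no cycle.

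\medskip
\noindent\emph{Building blocks.} Let $\theta(r)=\int_0^re^{-1/v}\,dv$ for $r>0$, and $\theta(r)=0$ for $r\le0$. This function is smooth and convex, $0\le\theta'\le1$, and $\theta''$ is bounded. For an interval $I=[s_1,s_2]\subseteq[0,1]$, put $\psi_I(s)=\theta(s_1-s)+\theta(s-s_2)$. Then $\psi_I$ is smooth and convex, its zero set is $I$, and $0\le\psi_I\le\dist(\cdot,I)$. For nonnegative smooth convex functions define
\[
\varphi\oplus\psi=\varphi+\theta(\psi-\varphi).
\]
The map $(r,r')\mapsto r+\theta(r'-r)$ is convex and nondecreasing in each argument, so $\varphi\oplus\psi$ is smooth and convex. It lies between $\varphi$ and $\max(\varphi,\psi)$, and it vanishes exactly where both functions vanish.

Let $\mathcal C$ be the set of smooth convex functions $\varphi\ge\psi_{[0,1]}$ on $\R$ that equal $\psi_{[0,1]}$ outside $[-1,2]$. Let $\mathcal F$ be the set of smooth functions supported in $[0,1]$. On each of these sets we use the metric
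\[
\rho(f,\tilde f)=\sum_{n\ge0}2^{-n}\min\{1,\|f-\tilde f\|_{C^n}\}+\sup_{s:\,f(s)\ne\tilde f(s)}\max\{|f(s)|,|\tilde f(s)|\},
\]
where the supremum over the empty set is zero. Both spaces are complete. Indeed, a Cauchy sequence $f_n$ converges with all derivatives to some $f$ in the same set. If $f_n(s)\ne f(s)$, then $f_n(s)\ne f_m(s)$ for large $m$, so $|f_n(s)|$ and $|f(s)|$ are at most $\limsup_m\rho(f_n,f_m)$.

For $\varphi\in\mathcal C$ and small $\varepsilon>0$ we have
\begin{equation}\label{eq:small}
\varphi\oplus\varepsilon\psi_I\in\mathcal C,\qquad\text{and}\qquad\rho(\varphi\oplus\varepsilon\psi_I,\varphi)\to0\ \text{ as }\varepsilon\to0.
\end{equation}
To see this, note that $\varepsilon\psi_I\le\varphi$ outside $[-1,2]$ when $\varepsilon\le\theta(1)/2$. On $[-1,2]$, the function $\theta(\varepsilon\psi_I-\varphi)$ tends to $\theta(-\varphi)=0$ with all derivatives. Where it is nonzero, both $\varphi$ and $\varphi\oplus\varepsilon\psi_I$ are at most $2\varepsilon$.

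\medskip
\noindent\emph{A hidden minimizer.} For $\eta\in[0,1)$, let $Y_n=[j2^{-n},(j+1)2^{-n}]$ with $j=\lfloor2^n\eta\rfloor$. Define
\[
g_0=\psi_{[0,1]},\qquad g_n=g_{n-1}\oplus\varepsilon_n\psi_{Y_n}.
\]
The function $g_n$ is determined by $Y_n$, which has finitely many possible values. By \eqref{eq:small}, we can therefore choose $\varepsilon_n\downarrow0$ independently of $\eta$ so that $g_n\in\mathcal C$ and $\rho(g_n,g_{n-1})\le2^{-n}$. Let $g\in\mathcal C$ be the limit. Then $g(\eta)=0$. For $y\ne\eta$, the sequence $g_n(y)$ is nondecreasing and eventually positive, while $\varepsilon_n\psi_{Y_n}(y)\to0$. Consequently,
\begin{equation}\label{eq:finite}
y\ne\eta\quad\Longrightarrow\quad g(y)=g_n(y)>0\ \text{ for all large }n.
\end{equation}

\medskip
\noindent\emph{The games.} Give $\mathcal C\times\mathcal F$ the sum metric, also denoted by $\rho$. Let $X_0$ consist of the pairs $\pi=(\varphi,f)$ for which $\varphi$ and $f$ vanish on a common interval of positive length. Let $X$ be the closure of $X_0$. It is nonempty and complete. For each $(\varphi,f)\in X$, the zero set of $\varphi$ is a nonempty subset of $[0,1]$.

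Player 1 chooses $\ab^1=(s,y)\in[0,3]\times[0,1]$. Each other player $l$ chooses $a^l\in[-1,1]$. Write $a^l_1$ for the first coordinate of the action of player $l$. The game $\Gamma(\pi,\eta)$ has the costs
\begin{align*}
J_1&=g(y)+\theta\big(\varphi(s)-g(y)\big)+\theta(s-2)\sum_{l\to1}(2+\sin a^l),\\
J_2&=a^2\Big[\theta\big(f(s)-g(y)\big)-\theta\big(-f(s)-g(y)\big)\Big]+\sum_{l\to2}a^l_1,\\
J_m&=\sum_{l\to m}a^l_1,\qquad m\ge3,
\end{align*}
where the sums run over edges of $H$. These costs are smooth, convex in the own action, and of polynomial growth. The first two derivatives of $g,\varphi,f,\theta$ are bounded, so $\Mb$ is Lipschitz. The game is thus regular, and its influence graph is $H$. The minimum of $J_1$ over $\ab^1$ is zero, so every equilibrium satisfies
\begin{equation}\label{eq:NE}
y=\eta,\qquad\varphi(s)=0,\qquad a^2=-\operatorname{sign}f(s)\ \text{ if }f(s)\ne0.
\end{equation}

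\medskip
\noindent\emph{Small changes are invisible.} From now on, $\eta$ is uniform on $[0,1)$ and independent of the seeds. Runs for different $\pi$ use the same $\eta$ and the same seeds. Write $\xb^1(t)=(s(t),y(t))$.

Fix $\pi$ and the seeds. Suppose that $y(t)=\eta$ for the first time at iteration $t$. By \eqref{eq:finite}, all earlier observations are unchanged if $g$ is replaced by $g_n$ with $n$ large. Then $\eta=y(t)$ is determined by the pair $(Y_n,t)$, and there are countably many such pairs. By Fubini's theorem, for each fixed $\pi$ we have almost surely $g(y(t))>0$ for all $t$.

By the definition of $\rho$, the games $\Gamma(\pi,\eta)$ and $\Gamma(\tilde\pi,\eta)$ have the same costs at every point with $g(y)\ge\rho(\pi,\tilde\pi)$. It follows that, for every horizon $T$,
\begin{equation}\label{eq:agree}
\Pr\{\text{the runs for $\pi$ and $\tilde\pi$ agree up to time }T\}\to1\quad\text{as }\tilde\pi\to\pi.
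\end{equation}

\medskip
\noindent\emph{The contradiction.} Let $\bxi(t)$ denote $\bmu(t)$ in part 1 and $\xb(t)$ in part 2. Suppose that in every game $\Gamma(\pi,\eta)$ the sequence $\bxi(t)$ converges to a random equilibrium, in probability in part 1 and almost surely in part 2. By dominated convergence and Fubini's theorem, the same holds with $\eta$ random. Call the limit $\bxi^*$, and let $s^*$ be the first coordinate of its component for player 1.

Let $\Phi_t(\pi)$ be the expectation of $\xi^2(t)$ clipped to $[-1,1]$. By \eqref{eq:agree}, each $\Phi_t$ is continuous on $X$. These functions converge pointwise to $\Phi(\pi)=\E\,\xi^{*2}$.

In part 1, put $O=X$. In part 2, consider the sets
\[
X^{T}=\big\{\pi\in X:\ \Pr\{s(t)\le2\text{ for all }t\ge T\}\ge7/8\big\}.
\]
Each is the intersection of the analogous sets for finite horizons, so it is closed by \eqref{eq:agree}. They cover $X$, since $s(t)\to s^*\le1$ almost surely. By Theorem~\ref{th:baire}, we can fix $T$ and a nonempty open set $O\subseteq X^T$.

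In either part, $\Phi$ has a point of continuity in $O$. Hence there is a nonempty open set $O'\subseteq O$ on which any two values of $\Phi$ differ by less than $1$.

Choose $(\varphi_0,f)\in O'\cap X_0$, with both functions vanishing on an interval $I_0$. Let $I$ be a closed interval of positive length in the interior of $I_0$. By \eqref{eq:small}, for small $\varepsilon$ the function $\varphi=\varphi_0\oplus\varepsilon\psi_I$ gives a pair $\pi=(\varphi,f)\in O'\cap X_0$. The zero set of $\varphi$ is $I$. Among sixteen disjoint closed subintervals of $I$ of positive length, there is one, $I'$, such that
\[
\Pr\{s^*\in I'\}\le1/16\quad\text{in the run for }\pi.
\]
Take a smooth $\chi\ge0$ that is supported in $I_0$ and positive on $I$, and set
\[
f_\pm=f\pm\delta\chi\psi_{I'},\qquad\pi_\pm=(\varphi,f_\pm).
\]
These pairs lie in $X_0$, because both of their functions vanish on $I'$. They tend to $\pi$ as $\delta\to0$, because $f=0$ on $I_0$. So $\pi_\pm\in O'$ for small $\delta>0$.

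We claim that, for small $\delta$ and either sign, the entire run of player 1 is the same for $\pi_\pm$ as for $\pi$ with probability at least $13/16$.

In part 1, player 2 is not an ancestor of player 1. The costs of the ancestors of player 1 involve only the states of these ancestors, and they do not involve $f$. The two runs of player 1 are therefore always the same.

In part 2, consider the event that the two runs agree up to time $T$ and that $s(t)\le2$ for all $t\ge T$ in the run for $\pi$. By \eqref{eq:agree}, it has probability at least $7/8-1/16$ for small $\delta$. When $s\le2$, the cost $J_1$ depends neither on the other players nor on $f$. Induction on $t\ge T$ shows that the runs of player 1 agree forever on this event. This proves the claim.

In the run for $\pi_\pm$, we thus have $s^*\in I\setminus I'$ with probability at least $13/16-1/16=3/4$. On $I\setminus I'$ we have $f_+>0>f_-$. By \eqref{eq:NE},
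\[
\Phi(\pi_+)\le-\tfrac12,\qquad\Phi(\pi_-)\ge\tfrac12 .
\]
This contradicts the choice of $O'$. \qed

\section{Case Study}\label{sec:case}

We illustrate the hypotheses, without simulations, on the electricity market considered by \citet{TK16}. User $i$ chooses a consumption profile $\ab^i$ in a polytope $A_i\subset\R^d$, which describes limits per period and a required total. Its cost is
\begin{equation}\label{eq:market}
J_i(\ab)=v_i(\ab^i)+\Big(\boldsymbol{P}_i\Big(\frac1N\sum_{j=1}^N\ab^j\Big),\ \ab^i\Big),
\end{equation}
where $v_i$ is a private term and $\boldsymbol P_i$ is a price function.

In the quadratic model of that paper, $v_i(\ab^i)=(Q^i\ab^i,\ab^i)$ and $\boldsymbol P_i$ is affine with linear part $2C^i$. Pseudo-monotonicity is obtained there from a semidefiniteness condition that couples the matrices of all users. Theorem~\ref{th:main} needs only that each quadratic form $Q^i+\frac2NC^i$ be nonnegative, which makes $J_i$ convex in $\ab^i$. The costs are polynomial, so part 3 applies. Under local sampling, the submitted profiles are feasible and converge almost surely to one Nash equilibrium, even if the bills are noisy and the equilibria form a continuum.

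Next, suppose that the users share one action set and one price function. Let this function and the terms $v_i$ be H\"older continuous and such that \eqref{eq:market} is convex in $\ab^i$. Exchanging the roles of two users shows that $j\to i$ if and only if $i\to j$. The influence graph is then reciprocal. By part 2 of Theorem~\ref{th:main}, the algorithm learns an equilibrium without any differentiability or monotonicity of the price.

\section{Conclusion}\label{sec:conclusion}

Payoff observations suffice to approach the set of Nash equilibria in every convex game with continuous costs. Convergence to a single equilibrium in all smooth convex games on a given influence graph is possible exactly when the graph is reciprocal. On other graphs, pseudo-monotonicity, a potential, or subanalytic data restore it, with the same algorithm. The states can be made to converge almost surely for analytic costs, but not for all smooth costs. We have not addressed efficiency, and it remains open for which of these classes comparable guarantees can be obtained with a practical number of observations.

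\end{document}
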